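# REORDERING THE EQUATIONS OF A SINGULAR SYSTEM TO AVOID BREAKDOWN OF GMRES

Claude

*Autonomous unpublished manuscript*

**Abstract.** GMRES may break down without solving a consistent singular linear system. This paper asks whether that can be prevented merely by changing the order of the equations. We show that one ordering works for all consistent right-hand sides, unless the vector of ones lies in both the range and the null space of the matrix, or in both the range and the null space of its transpose. Outside these two cases, the least number of row interchanges required equals the number of Jordan blocks of order at least two for the eigenvalue zero. We also give upper and lower bounds for the protection against near-breakdown that a prescribed number of interchanges can provide. For inconsistent systems, a suitable reordering followed by almost any diagonal scaling of the unknowns lets GMRES determine a least-squares solution. Exact arithmetic is assumed throughout.

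**Key words.** GMRES, singular matrix, breakdown, pivoting, principal angles

**AMS subject classifications.** 65F10, 65F20, 15A09

## 1. Introduction

We consider the application of GMRES [19], with initial approximate solution $x_0:=0$, to a linear system of equations

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\qquad 0\ne b\in\mathbb R^n,\tag{1.1}$$

whose matrix has rank $r$ with $0<r<n$. We write $\mathcal R(\cdot)$ and $\mathcal N(\cdot)$ for range and null space, $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. Further, $\kappa(A):=\|A\|\,\|A^\dagger\|$.

After $k$ steps, the Arnoldi process has produced a decomposition $AV_k=V_{k+1}\hat H_k$. The columns of $V_k$ are an orthonormal basis of the Krylov subspace $\mathcal K_k(A,b)$, over which GMRES minimizes the residual norm, and $\hat H_k$ is a $(k+1)\times k$ Hessenberg matrix. The process breaks down when this subspace is invariant; the last row of $\hat H_k$ then vanishes. Following Reichel and Ye [18], we call the breakdown *benign* if $\hat H_k$ has full rank, in which case (1.1) has been solved, and *hard* otherwise. A *hard near-breakdown* is signaled by a large condition number $\operatorname{cond}(\hat H_k)$.

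Hard breakdown is excluded for all consistent right-hand sides precisely when $A$ has index one, that is, when

$$d:=\dim\big(\mathcal R(A)\cap\mathcal N(A)\big)$$

vanishes; see Brown and Walker [3] and Ipsen and Meyer [13]. The integer $d$ is the number of Jordan blocks of order at least two for the eigenvalue zero. Morikuni and Rozložník [16] showed that near-breakdown is governed by the principal angles between $\mathcal R(A)$ and $\mathcal R(A^T)$. Known remedies include the insertion of new basis vectors [18] and preconditioning with $A^T$ [12].

Neither the index nor these angles are invariant under reordering of the equations. For a rectangular matrix of full column rank padded with zero columns, Reichel and Ye [18, Example 2.1] point out that some row permutation gives index one, and that the choice of permutation may affect GMRES strongly. This suggests a question about arbitrary singular matrices. Is there a permutation matrix $P$ such that GMRES is safe from breakdown on

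$$PAx=Pb,\tag{1.2}$$

how many row interchanges does it take, and how far from breakdown can one get? Permutations are widely used to improve preconditioners [2], but we are not aware of earlier work on this question.

Let the columns of $X,Y\in\mathbb R^{n\times r}$ be orthonormal bases of $\mathcal R(A)$ and $\mathcal R(A^T)$, respectively. For an orthogonal matrix $Q$, let

$$c_1(Q)\le c_2(Q)\le\dots\le c_r(Q)$$

be the singular values of $Y^TQX$. They are the cosines of the principal angles between the ranges of $QA$ and $(QA)^T$. Put $c_j(Q):=1$ for $j>r$, and $c_j:=c_j(I)$. For consistent systems (1.2) we have $\operatorname{cond}(\hat H_k)\le\kappa(A)/c_1(P)$, so the aim is to make $c_1(P)$ large.

One direction is fixed by all permutations. Let $e:=n^{-1/2}[1,\dots,1]^T$, and define $\alpha,\beta\in[0,\pi/2]$ and $\gamma$ by

$$\cos\alpha:=\|X^Te\|,\qquad\cos\beta:=\|Y^Te\|,\qquad\gamma:=\cos(\alpha-\beta).$$

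Then $\gamma=0$ if and only if $e\in\mathcal R(A)\cap\mathcal N(A)$ or $e\in\mathcal R(A^T)\cap\mathcal N(A^T)$. Let $\ell(P)$ be the least number of interchanges whose product is $P$. We prove that index one is attainable if and only if $\gamma>0$, and that exactly $d$ interchanges then are needed. Our main result is the quantitative form of this statement: for every $s\ge0$,

$$\frac{\gamma\,c_{s+1}}{352\,n\,(s+1)^2}\le\max_{\ell(P)\le s}c_1(P)\le\min\{\gamma,c_{s+1}\}.\tag{1.3}$$

Thus, up to the factor shown, each interchange disposes of one small cosine, however small it is. The dependence on $n$ cannot be improved for fixed $s\geq1$. When the number of interchanges is not restricted,

$$\frac{\gamma}{\sqrt{1+r(n-r)}}\le\max_Pc_1(P)\le\gamma.\tag{1.4}$$

If equations also may be multiplied by $-1$, then $\gamma$ can be replaced by $1$ in (1.4).

The closest earlier results concern the case when $Y$ consists of axis vectors, as it does for a zero-padded matrix. Choosing $P$ then amounts to selecting $r$ rows of $X$, and the bound $1/\sqrt{1+r(n-r)}$ is the maximal volume bound [9, 10]; see [1, 15] for later developments. For general $Y$, the position of each row matters, and the problem is no longer one of subset selection. We borrow from volume sampling [7] the idea of averaging with squared determinants as weights. The irreducibility of exterior powers, which enters the proof of (1.4), was used to average determinants over permutation groups by Hall, Puder, and Sawin [11].

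The paper has the following organization. Section 2 treats exact breakdown, first for consistent and then for inconsistent systems. Section 3 proves (1.3) and (1.4) and describes a pivoting algorithm. Section 4 contains examples, some of which show how sharp the bounds are.

## 2. Breakdown and row interchanges

For orthogonal $Q$ we have $\mathcal R(QA)=Q\mathcal R(A)$ and $\mathcal N(QA)=\mathcal N(A)$. Hence $QA$ has index one if and only if

$$f(Q):=\det(Y^TQX)$$

is nonzero. In that case

$$\Pi_Q:=QX(Y^TQX)^{-1}Y^T$$

is the projector onto $\mathcal R(QA)$ along $\mathcal N(A)$. Its nonzero singular values are $1/c_1(Q),\dots,1/c_r(Q)$. Let

$$\Phi:=\{(e_i-e_j)/\sqrt2:\ i\ne j\},\qquad T_w:=I-2ww^T,$$

where $e_i$ is the $i$th axis vector. The matrices $T_w$ with $w\in\Phi$ are the interchanges. Since $Pe=e$, the angles $\alpha$ and $\beta$ are the same for $PA$ as for $A$.

The first proposition records the role of $c_1(P)$. It is essentially contained in [3, 16].

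**Proposition 2.1.** *If $c_1(P)>0$ and $b\in\mathcal R(A)$, then GMRES determines a solution of (1.2), and $\operatorname{cond}(\hat H_k)\le\kappa(A)/c_1(P)$ at every step. Conversely, for every $P$ there is a $b\in\mathcal R(A)$ with $\|\hat H_1\|\le c_1(P)\|A\|$. In particular, a hard breakdown occurs for this $b$ if $c_1(P)=0$.*

*Proof.* For $v=PX\xi$ we have $Av=AY(Y^TPX\xi)$. Therefore,

$$\|A^\dagger\|^{-1}\|Y^TPX\xi\|\le\|PAv\|\le\|A\|\,\|Y^TPX\xi\|.$$

If $b\in\mathcal R(A)$, then the columns of $V_k$ lie in $\mathcal R(PA)$, and $\hat H_k$ has the singular values of $PAV_k$. This gives the bound for the condition number and shows that the breakdown is benign. For the converse, take $b=X\xi$, where $\xi$ is a right singular vector for $c_1(P)$. □

There are two limits to what a reordering can accomplish.

**Lemma 2.2.** *If $Q$ is orthogonal and $\operatorname{rank}(Q-I)\le s$, then $c_1(Q)\le c_{s+1}$. For every permutation matrix $P$, we have $c_1(P)\le\gamma$.*

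*Proof.* For the first claim we may assume that $s<r$. The right singular vectors of $Y^TX$ for $c_1,\dots,c_{s+1}$ span a space that contains a unit vector $\xi$ with $QX\xi=X\xi$. Then $\|Y^TQX\xi\|\le c_{s+1}$.

Write $c_1(P)=\cos\theta$. Every unit vector in one of the spaces $\mathcal R(PA)$ and $\mathcal R(A^T)$ is within the angle $\theta$ of the other space. The triangle inequality for angles gives $\beta\le\alpha+\theta$ and $\alpha\le\beta+\theta$. □

### 2.1. Consistent systems

For exact breakdown, the two limits of Lemma 2.2 are the only ones.

**Theorem 2.3.** *There is a permutation matrix $P$ such that GMRES solves (1.2) for every $b\in\mathcal R(A)$ if and only if $\gamma>0$. If $\gamma>0$, then the least value of $\ell(P)$ among such matrices is $d$.*

*Proof.* Exactly $d$ of the $c_j$ vanish, and $\operatorname{rank}(P-I)\le\ell(P)$. By Proposition 2.1 and Lemma 2.2, the conditions $\gamma>0$ and $\ell(P)\ge d$ are necessary. It remains to show that, when $\gamma>0$ and $d>0$, one interchange lowers $d$ by one.

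Let $C:=Y^TX$. Then

$$X\mathcal N(C)=\mathcal R(A)\cap\mathcal N(A),\qquad Y\mathcal N(C^T)=\mathcal R(A^T)\cap\mathcal N(A^T).$$

Choose a nonzero vector $z$ in the first space and a nonzero vector $y$ in the second. Since $\gamma>0$, neither is a multiple of $e$. We claim that

$$z_i\ne z_j\quad\text{and}\quad y_i\ne y_j\tag{2.1}$$

for some $i,j$. Take $i,j$ with $z_i\ne z_j$. If $y_i=y_j$, then take $k$ with $y_k\ne y_i$. The entry $z_k$ differs from $z_i$ or from $z_j$, and the claim follows.

Let $w:=(e_i-e_j)/\sqrt2$ for a pair that satisfies (2.1). Since $w^Ty\ne0$ and $w^Tz\ne0$, we have $Y^Tw\notin\mathcal R(C)$ and $X^Tw\notin\mathcal R(C^T)$. Hence the rank of

$$Y^TT_wX=C-2(Y^Tw)(X^Tw)^T$$

exceeds that of $C$ by one. The value of $\gamma$ is unchanged, so the argument can be repeated. □

We remark that the exceptional case $\gamma=0$ is removed by changing the sign of one equation. If $e\in\mathcal R(A)\cap\mathcal N(A)$, choose an equation $i$ with $e_i\notin\mathcal R(A)$. If $e\in\mathcal R(A^T)\cap\mathcal N(A^T)$, choose one whose row is nonzero. In both cases $\alpha$ changes while $\beta$ does not.

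### 2.2. Inconsistent systems

Here a hard breakdown is unavoidable, and the issue is the quality of the iterate when it occurs. The same cosine gives a bound.

**Proposition 2.4.** *Let $c_1(P)>0$, and let $x_N$ be the iterate at which GMRES applied to (1.2) breaks down. Then*

$$\|b-Ax_N\|\le\frac1{c_1(P)}\min_x\|b-Ax\|.$$

*Proof.* The restriction of $PA$ to its range is nonsingular. Let $\pi$ be its minimal polynomial, scaled so that $\pi(0)=1$. Then $\pi(PA)=I-\Pi_P$. The Krylov subspace is invariant at breakdown, so $\pi(PA)Pb$ is the residual of one of its elements. This residual equals $(I-\Pi_P)P(b-Ax)$ for every $x$. Finally, $\|I-\Pi_P\|=\|\Pi_P\|$; see [20]. □

Reordering alone does not always yield a least-squares solution; see Example 4.2. It does so when combined with a scaling of the unknowns. We need a lemma of the kind studied in the theory of structural controllability [6]; see also [5]. We include a proof.

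**Lemma 2.5.** *Let $B\in\mathbb R^{r\times r}$ be nonsingular and irreducible, let $0\ne g\in\mathbb R^r$, and let $D=\operatorname{diag}(t_1,\dots,t_r)$. Then $\det[g,BDg,\dots,(BD)^{r-1}g]$ is a nonzero polynomial in $t_1,\dots,t_r$.*

*Proof.* Suppose that the determinant vanishes at a nonsingular complex $D$. The Krylov subspace then is a proper invariant subspace of $BD$. Hence there are $y\ne0$ and $\lambda\ne0$ with $y^TBD=\lambda y^T$ and $y^Tg=0$.

Let $S$ be the support of $y$. It is also the support of $y^TB$, and

$$t_i=\lambda y_i/(y^TB)_i,\qquad i\in S.\tag{2.2}$$

The vectors $y$ supported in $S$ that satisfy $y^Tg=0$ and $(y^TB)_i=0$ for $i\notin S$ form a space of dimension at most $|S|-1$. This follows from irreducibility when $|S|<r$, and from $g\ne0$ when $|S|=r$.

The right-hand side of (2.2) is rational in $(y,\lambda)$ and is unchanged when $y$ is scaled. Thus $(t_i)_{i\in S}$ is confined to a set of dimension at most $|S|-1$, and $D$ to a set of dimension at most $r-1$. Finitely many such sets, one for each $S$, cannot contain all nonsingular diagonal matrices. □

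**Theorem 2.6.** *Let $A^Tb\ne0$. There is a permutation matrix $P$, depending on $A$ and $b$, with the following property. For all diagonal matrices $D$ outside the zero set of a nonzero polynomial, the $r$th iterate $y_r$ of GMRES applied to $PADy=Pb$ exists, and $Dy_r$ is a least-squares solution of (1.1).*

*Proof.* Some nonzero row of $A$ corresponds to a nonzero entry of $b$. Extend this row to $r$ independent rows, and choose a set $\mathcal J$ of $r$ columns that meets them in a nonsingular submatrix. This submatrix has $r$ nonzero entries in distinct rows and columns.

Let $P$ move the chosen rows to the positions $\mathcal J$ in such a way that these entries form the pattern of an $r$-cycle. The principal submatrix $B$ of $PA$ indexed by $\mathcal J$ then is nonsingular and irreducible, and the subvector $g$ of $Pb$ indexed by $\mathcal J$ is nonzero.

Put $M:=PAD$, and let $\varphi(D)$ be the minor of $[MPb,M^2Pb,\dots,M^rPb]$ formed by the rows in $\mathcal J$. If $D$ vanishes outside its principal submatrix $D_{\mathcal J}$, then

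$$\varphi(D)=\det(BD_{\mathcal J})\,\det[g,BD_{\mathcal J}g,\dots,(BD_{\mathcal J})^{r-1}g].$$

By Lemma 2.5, $\varphi$ is a nonzero polynomial. When $\varphi(D)\ne0$, the space $M\mathcal K_r(M,Pb)$ has dimension $r$ and therefore equals $\mathcal R(PA)$. Thus the $r$th step of GMRES minimizes the residual norm over the whole range. □

The matrix $D$ can be chosen arbitrarily close to $I$. The theorem says nothing about $\operatorname{cond}(\hat H_k)$, which for inconsistent systems may be large even when $A$ is symmetric [3, 16]. We do not settle when the scaling can be omitted. A related question, whether every nonsingular matrix can be made nonderogatory by a permutation of its columns, was posed by Thompson [14, Problem 16.95].

## 3. Near-breakdown

Theorem 2.3 makes $c_1(P)$ positive, but possibly tiny. This section shows how large it can be made.

### 3.1. A prescribed number of interchanges

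**Theorem 3.1.** *The inequalities (1.3) hold for every integer $s\ge0$.*

Estimating the effect of one interchange at a time would lose a power of $n$ at each step. We therefore treat all $s$ interchanges together, with the aid of three lemmas. Let $J:=I-ee^T$. The first lemma isolates the role of $\gamma$.

**Lemma 3.2.** *If $f(P)\ne0$, then $\|\Pi_P\|\le2\,(\|J\Pi_PJ\|+2)/\gamma$.*

*Proof.* Let $u$ be a unit vector with $e^Tu\ne0$. The projector $I-ue^T/(e^Tu)$ has range $e^\perp$ and norm $1/|e^Tu|$. Therefore, for every matrix $M$,

$$\|M\|\le(\|MJ\|+\|Mu\|)/|e^Tu|.\tag{3.1}$$

Write $\Pi:=\Pi_P$. One of $\mathcal R(\Pi)$ and $\mathcal N(\Pi)$ contains a unit vector $u$ with $e^Tu=\xi:=\max\{\cos\alpha,\sin\beta\}$, and this vector satisfies $\|\Pi u\|\le1$. The same holds for $\Pi^T$, with $\eta:=\max\{\cos\beta,\sin\alpha\}$ in place of $\xi$. Note that

$$\xi\eta\ge\max\{\cos\alpha\cos\beta,\ \sin\alpha\sin\beta\}\ge\gamma/2,$$

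and that $\gamma>0$ by Lemma 2.2. Applying (3.1) to $\Pi$ and to $J\Pi^T$ gives

$$\|\Pi\|\le(\|\Pi J\|+1)/\xi,\qquad\|\Pi J\|\le(\|J\Pi J\|+1)/\eta.$$

The lemma follows. □

For a real random variable $Z$, write $\langle Z\rangle:=(\mathbb EZ^2)^{1/2}$. In the remainder of this subsection, $u,u',v,v',w,w'$ are independent and uniformly distributed on $\Phi$. The effect of an interchange depends on a quadratic form, which sees only the symmetric part of a matrix. The next lemma shows that for projectors little is lost by this.

**Lemma 3.3.** *Every nonzero matrix $\Pi$ with $\Pi^2=\Pi$ satisfies*

$$\frac{\|J\Pi J\|_F}{n-1}=\langle u^T\Pi v\rangle\le2\,\langle w^T\Pi w\rangle,\tag{3.2}$$

$$\big\langle\det([u,u']^T\Pi[v,v'])\big\rangle\le4\,\big\langle\det([w,w']^T\Pi[w,w'])\big\rangle.\tag{3.3}$$

*Proof.* The equality in (3.2) follows from $\mathbb E\,uu^T=J/(n-1)$. Let $M:=J\Pi J$ and $F:=(M+M^T)/2$. Since

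$$\operatorname{tr}M^2=\operatorname{rank}(\Pi)-1+(e^T\Pi e-1)^2\ge0,$$

we have $2\|F\|_F^2=\|M\|_F^2+\operatorname{tr}M^2\ge\|M\|_F^2$. The rows and columns of $F$ sum to zero, so the cross terms cancel in

$$n(n-1)\,\mathbb E(w^T\Pi w)^2=\sum_{i,j}\Big(\frac{F_{ii}+F_{jj}}2-F_{ij}\Big)^2\ge\|F\|_F^2.$$

Now (3.2) follows from $n\le2(n-1)$.

For fixed vectors $u,v$, let $\Pi_{u,v}:=(u^T\Pi v)\Pi-\Pi vu^T\Pi$. This is a multiple of a projector when $u^T\Pi v\ne0$. By continuity, the inequality in (3.2) applies to $\Pi_{u,v}$ for all $u,v\in\mathbb R^n$. The determinant on the left of (3.3) equals $u'^T\Pi_{u,v}v'$. Thus $(u',v')$ may be replaced by $(w',w')$ at the cost of a factor $2$. The result equals $u^T\Pi_{w',w'}v$, and a second application of (3.2) gives (3.3). □

The third lemma collects the effects of all subsequences of a sequence of interchanges in one small matrix. Assume that $f(P)\ne0$ for every permutation matrix $P$. For $w_1,\dots,w_k\in\Phi$ and $W:=[w_1,\dots,w_k]$, define

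$$G(P;w_1,\dots,w_k):=\Lambda-2W^T\Pi_PW.$$

Here $\Lambda$ is unit lower triangular, with entries $2w_i^Tw_j$ for $i>j$. This triangular matrix is familiar from the representation of products of Householder matrices [17]. For $S\subset\{1,\dots,k\}$, let $P_S$ be the product of the $T_{w_i}$, $i\in S$, with the indices decreasing from left to right.

**Lemma 3.4.** *Let $G:=G(P;w_1,\dots,w_k)$, and let $G_{SS}$ be its principal submatrix indexed by $S$. Then $\det G_{SS}=f(P_SP)/f(P)$, and the Schur complement of $G_{SS}$ in $G$ is*

$$G\big(P_SP;(\tilde w_i)_{i\notin S}\big),\qquad\tilde w_i:=P_{\{j\in S:\,j>i\}}\,w_i.$$

*Proof.* First let $S=\{p\}$ and $T:=T_{w_p}$. The formula for the determinant of a rank-one modification gives

$$f(TP)=f(P)\,(1-2w_p^T\Pi_Pw_p)=f(P)\,G_{pp}.\tag{3.4}$$

For each $t\in\mathbb R^k$ there is exactly one path $z_0,\dots,z_k$ with

$$z_0\in\mathcal R(PA),\qquad z_i=z_{i-1}-2t_iw_i,\qquad z_k\in\mathcal N(A).$$

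It starts at $z_0=2\Pi_PWt$, and it satisfies $(Gt)_i=t_i-w_i^Tz_{i-1}$.

Given the $t_i$ with $i\ne p$, choose $t_p$ so that $(Gt)_p=0$. Then $z_p=Tz_{p-1}$. Reflecting the initial part of the path gives

$$Tz_0,\ \dots,\ Tz_{p-1}=z_p,\ z_{p+1},\ \dots,\ z_k.$$

This is the path associated with the permutation $TP$, the vectors $Tw_1,\dots,Tw_{p-1},w_{p+1},\dots,w_k$, and the coefficients $t_i$, $i\ne p$. The quantities $t_i-w_i^Tz_{i-1}$, $i\ne p$, are unchanged by the reflection. This proves the claim for $S=\{p\}$.

For general $S$, eliminate its indices in increasing order. Each $w_p$, $p\in S$, is still unmodified when its turn comes. □

*Proof of Theorem 3.1.* The upper bound is Lemma 2.2. Both sides of the lower bound are continuous in $X$, and an arbitrarily small perturbation of $X$ makes every $f(P)$ nonzero. We may therefore assume that this is the case.

Let $w_1,\dots,w_{s+2}$ be independent and uniform on $\Phi$, and independent of $u,u',v,v',w,w'$. Put $P_j:=T_{w_j}\cdots T_{w_1}$, with $P_0:=I$, and define

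$$\delta:=\max_{0\le j\le s}\langle f(P_j)\rangle,\qquad\mu_j:=\big\langle f(P_j)\,u^T\Pi_{P_j}v\big\rangle,$$

$$\nu_j:=\big\langle f(P_j)\det([u,u']^T\Pi_{P_j}[v,v'])\big\rangle.$$

We will bound $\mu_j/\delta$ for all $j\le s$. By (3.2) and (3.4),

$$\mu_j\le\langle f(P_j)-f(P_{j+1})\rangle\le2\delta,\qquad j\le s-1.\tag{3.5}$$

Lemma 3.4 with $k=2$ gives

$$\begin{aligned}4f(P)\det([w,w']^T\Pi_P[w,w'])={}&f(T_{w'}T_wP)-f(T_wP)-f(T_{w'}P)+f(P)\\&-4(w^Tw')\,f(P)\,w^T\Pi_Pw'.\end{aligned}$$

Together with (3.3) and (3.5), this yields

$$\nu_j\le4\delta+4\mu_j\le12\delta,\qquad j\le s-2.\tag{3.6}$$

We turn to $\mu_s$. Let $\hat G$ be the submatrix of $G(I;w_1,\dots,w_{s+2})$ with rows $1,\dots,s,s+1$ and columns $1,\dots,s,s+2$. By Lemma 3.4,

$$f(I)\det\hat G=-2f(P_s)\,w_{s+1}^T\Pi_{P_s}w_{s+2},\qquad\text{so}\qquad\langle f(I)\det\hat G\rangle=2\mu_s.$$

We have $\hat G=\hat\Lambda-2W_1^T\Pi_IW_2$. The entries of $\hat\Lambda$ are at most $2$ in magnitude, and $W_1$ and $W_2$ each have $s+1$ unit columns. The $(s+1)$st largest singular value of $\Pi_I$ is at most $1/c_{s+1}$. Hence

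$$\sigma_{\min}(\hat G)\le2(s+1)+2(s+1)/c_{s+1}\le4(s+1)/c_{s+1}.$$

Since $|\det\hat G|=\sigma_{\min}(\hat G)\,\|\operatorname{adj}\hat G\|$, it follows that

$$2\mu_s\le\frac{4(s+1)}{c_{s+1}}\,\big\langle f(I)\,\|\operatorname{adj}\hat G\|_F\big\rangle.\tag{3.7}$$

Consider a minor $\Delta$ of $\hat G$ of order $s$. Its row and column indices have a set $S$ of $s-h$ elements in common, where $h\in\{0,1,2\}$. By Lemma 3.4,

$$|f(I)\Delta|=|f(P_S)\det(B-2M)|,$$

where $B$ and $M$ are of order $h$. The entries of $B$ are at most $2$ in magnitude. Those of $M$ are $\tilde w_i^T\Pi_{P_S}\tilde w_j$, with $i$ and $j$ ranging over two disjoint sets of indices outside $S$.

The matrix $P_S$ has the distribution of $P_{s-h}$. Permutations map $\Phi$ onto itself. Therefore, conditionally on $(w_i)_{i\in S}$, the vectors $\tilde w_i$ are independent and uniform on $\Phi$. Expanding the determinant and using (3.5) and (3.6), we obtain

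$$\langle f(I)\Delta\rangle\le\begin{cases}\delta,&h=0,\\2\delta+2\mu_{s-1}\le6\delta,&h=1,\\8\delta+16\mu_{s-2}+4\nu_{s-2}\le88\delta,&h=2.\end{cases}$$

There are $(s+1)^2$ minors. Thus (3.7) and (3.5) give

$$\mu_j\le\omega\delta,\qquad0\le j\le s,\qquad\omega:=176(s+1)^2/c_{s+1}.$$

Choose $j\le s$ with $\langle f(P_j)\rangle=\delta$. By the equality in (3.2),

$$\mathbb E\big[f(P_j)^2\,\|J\Pi_{P_j}J\|_F^2\big]\le(n-1)^2\omega^2\,\mathbb E\,f(P_j)^2.$$

Hence some $P$ with $\ell(P)\le s$ satisfies $\|J\Pi_PJ\|_F\le(n-1)\omega$. Lemma 3.2 now shows that $1/c_1(P)=\|\Pi_P\|\le2n\omega/\gamma$. □

At most $\min\{r,n-r\}$ of the $c_j$ are smaller than one. That many interchanges therefore suffice for a lower bound that depends only on $\gamma$ and the dimensions. For instance, if $\mathcal N(A)$ is one-dimensional, then at most one interchange gives $c_1(P)\ge\gamma/(1408\,n)$.

The dependence on $\gamma$ disappears if we allow *signed interchanges*, which exchange two equations and may negate both.

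**Corollary 3.5.** *Let $n\ge4$. As $Q$ ranges over the products of at most $s$ signed interchanges,*

$$\frac{c_{s+1}}{704\,n\,(s+1)^2}\le\max_Qc_1(Q)\le c_{s+1}.$$

*Proof.* The upper bound follows from Lemma 2.2. Let $D$ be diagonal with independent, uniformly distributed entries $\pm1$. The matrix $DAD$ has the same $c_j$ as $A$. Its angles $\alpha_D$ and $\beta_D$ satisfy

$$\sin^2(\alpha_D-\beta_D)\le|\cos^2\alpha_D-\cos^2\beta_D|=|e^TD(XX^T-YY^T)De|.$$

The matrix $XX^T-YY^T$ has trace zero and norm at most one. The mean square of the right-hand side is therefore at most $2/n$. For some $D$ we thus have $\cos^2(\alpha_D-\beta_D)\ge1-\sqrt{2/n}>1/4$. Apply Theorem 3.1 to $DAD$ and put $Q:=DPD$. □

### 3.2. Arbitrary orderings

When any permutation is admitted, the averages can be evaluated exactly. Let $m:=n-r$.

**Theorem 3.6.** *If $\gamma>0$, then there is a permutation matrix $P$ with*

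$$\sum_{j=1}^r\big(c_j(P)^{-2}-1\big)\le rm+n\tan^2(\alpha-\beta).\tag{3.8}$$

*For every value of $\gamma$, the inequalities (1.4) hold, and there is a signed permutation matrix $Q$ with $\sum_j(c_j(Q)^{-2}-1)\le rm$. In particular, $c_1(Q)\ge1/\sqrt{1+rm}$.*

*Proof.* Put $p:=\cos^2\alpha$ and $q:=\cos^2\beta$, and define

$$\psi(p,q):=\frac{pq}r+\frac{(1-p)(1-q)}m=\frac1n+\frac{(np-r)(nq-r)}{nrm}.$$

The symmetric group acts on

$$\textstyle\bigwedge^r\mathbb R^n=\big(e\wedge\bigwedge^{r-1}e^\perp\big)\oplus\bigwedge^re^\perp.$$

The summands are inequivalent, absolutely irreducible representations of dimensions $\binom{n-1}{r-1}$ and $\binom{n-1}r$; see [8, Proposition 3.12 and Exercise 4.6].

The exterior product of the columns of $X$ has components of squared norms $p$ and $1-p$ in these summands. To see this, choose the basis so that all columns but one are orthogonal to $e$. For $Y$, the squared norms are $q$ and $1-q$. Since $f(P)$ is the corresponding matrix coefficient, Schur's orthogonality relations give, for uniformly distributed $P$,

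$$\mathbb E\,f(P)^2=\chi\,\psi(p,q),\qquad\chi:=n\Big/\binom nr.\tag{3.9}$$

Let $Z=[z_1,\dots,z_m]$ be an orthonormal basis of $\mathcal N(A)$. Let $Y_{ij}$ be obtained from $Y$ by replacing its column $y_i$ by $z_j$. If $f(P)\ne0$, then Cramer's rule shows that

$$\sum_{i,j}\det(Y_{ij}^TPX)^2=f(P)^2\,\|Z^TPX(Y^TPX)^{-1}\|_F^2=f(P)^2\sum_j\big(c_j(P)^{-2}-1\big).$$

We apply (3.9) to each $Y_{ij}$, for which $q$ becomes $q_{ij}:=q-(e^Ty_i)^2+(e^Tz_j)^2$. Since $\sum_{i,j}(q_{ij}-q)=r-nq$ and $\psi$ is affine in $q$,

$$\mathbb E\sum_{i,j}\det(Y_{ij}^TPX)^2=\chi\big[(rm-n)\,\psi(p,q)+1\big].\tag{3.10}$$

The Cauchy–Schwarz inequality gives $\gamma^2\le n\,\psi(p,q)$. For $\gamma>0$, the quotient of (3.10) and (3.9) is therefore at most $rm-n+n/\gamma^2$, which is the right-hand side of (3.8). Hence some $P$ with $f(P)\ne0$ satisfies (3.8).

Since $1+rm\ge n$, this $P$ has $c_1(P)^{-2}\le(1+rm)/\gamma^2$. Together with Lemma 2.2, this proves (1.4), which is immediate when $\gamma=0$.

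Finally, replace $X$ by $DX$, where $D$ is a random diagonal sign matrix. The mean of $p$ is then $r/n$, so the mean of $\psi$ is $1/n$. After (3.9) and (3.10) have been averaged over $D$, their quotient equals $rm$. □

### 3.3. A pivoting algorithm

The proofs of Theorems 3.1 and 3.6 do not exhibit a permutation. The following algorithm finds one that satisfies a somewhat weaker bound than (1.4). Its second loop follows the exchange principle of [10]. The entries of $\Pi_P$ are denoted by $\pi_{ij}$.

**Algorithm 1** (Row pivoting for GMRES).

1. **Input:** $A$ with $\gamma>0$. **Initialize:** $P:=I$.
2. **while** $f(P)=0$
3. &emsp;Choose nonzero $z\in\mathcal R(PA)\cap\mathcal N(A)$ and $y\in\mathcal R(A^T)\cap\mathcal N((PA)^T)$.
4. &emsp;Interchange two rows $i,j$ of $P$ for which (2.1) holds.
5. **endwhile**
6. **while** $|1-\pi_{ii}-\pi_{jj}+\pi_{ij}+\pi_{ji}|>2$ for some $i\ne j$
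7. &emsp;Interchange rows $i$ and $j$ of $P$ and update $\Pi_P$.
8. **endwhile**

**Theorem 3.7.** *The first loop of Algorithm 1 ends after $d$ interchanges, with some permutation $P'$. The second loop ends after at most $\log_2(1/|f(P')|)$ interchanges. The output satisfies $c_1(P)\ge\gamma/(6n)$.*

*Proof.* The first statement was shown in the proof of Theorem 2.3. By (3.4), each interchange in the second loop at least doubles $|f(P)|$, which cannot exceed one. On termination, $|w^T\Pi_Pw|\le3/2$ for all $w\in\Phi$. Then (3.2) gives $\|J\Pi_PJ\|_F\le3(n-1)$, and Lemma 3.2 completes the proof. □

We add three comments.

- Line 7 requires $O(n^2)$ operations, because
$$\Pi_{T_wP}=T_w\Big(\Pi_P+\frac{2\,\Pi_Pww^T\Pi_P}{1-2w^T\Pi_Pw}\Big).$$
- The algorithm needs bases of the ranges, or of the null spaces, of $A$ and $A^T$. Unlike the method of [18], it is not matrix-free. Its output serves for all right-hand sides.
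- For consistent systems, the output guarantees $\operatorname{cond}(\hat H_k)\le6n\,\kappa(A)/\gamma$. The same bound holds for range restricted GMRES [4] without consistency, since its Arnoldi vectors always lie in $\mathcal R(PA)$. We make no claim about the speed of convergence.

## 4. Examples

All examples in this section can be verified by hand.

*Example 4.1.* Let $A$ be the upper triangular nilpotent Jordan block of order $n$. Its index is $n$, and GMRES suffers a hard breakdown for every right-hand side in its range. Nevertheless, $d=1$. With $z=e_1$ and $y=e_n$, condition (2.1) selects rows $1$ and $n$. After this interchange, both the first row and the first column vanish, and $c_1(P)=1$.

*Example 4.2.* The matrix

$$\begin{bmatrix}1&-1\\1&-1\end{bmatrix}$$

has $\gamma=0$ and is nilpotent in both orderings. Next, let $A$ be any matrix with $Ae=0$ and $A^Te\ne0$, and let $b:=e$. For every $P$, GMRES applied to (1.2) breaks down at the first step with residual $b$, which is not a least-squares residual. The scaling in Theorem 2.6 therefore cannot be omitted in general, even when $\gamma>0$.

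*Example 4.3.* Let $n$ be divisible by four, and let $\mathcal N(A)$ and $\mathcal N(A^T)$ be spanned by the unit vectors $y$ and $x$, respectively. Then $c_1(P)=|y^TPx|$ and $c_2=1$. Let $y\perp e$ have entries $\pm n^{-1/2}$, and let

$$x:=\sqrt{1-g^2}\,e+g\,\hat x,\qquad\hat x\perp e,\quad\|\hat x\|=1,\quad0<g\le1.$$

Then $\gamma=g$ and $c_1(P)=\gamma\,|y^TP\hat x|$.

First let $\hat x\perp y$ have entries $\pm n^{-1/2}$. Each interchange changes $y^TP\hat x$ by at most $4/n$, so

$$\max_{\ell(P)\le s}c_1(P)\le4s\gamma/n.$$

For fixed $s\ge1$, the lower bound in (1.3) thus has the correct order in both $n$ and $\gamma$. We do not know the best dependence on $s$.

If instead $\hat x:=Je_1/\|Je_1\|$, then $c_1(P)=\gamma/\sqrt{n-1}$ for every $P$, while (1.4) guarantees $\gamma/\sqrt n$. The lower bound in (1.4) is therefore nearly attained for $r=n-1$. We do not claim this for intermediate ranks.

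*Example 4.4.* Let $A=[\tilde A,0]$, where $\tilde A\in\mathbb R^{n\times r}$ has full column rank, as in [18]. Then $\cos^2\beta=r/n$, so $\gamma>0$. The matrix $Y^TQX$ consists of $r$ rows of $X$, whose signs do not affect its singular values. Theorem 3.6 therefore reduces to the maximal volume bound [9, 10].

By Propositions 2.1 and 2.4, there is a single ordering for which $\operatorname{cond}(\hat H_k)\le\kappa(A)\sqrt{1+r(n-r)}$ for all consistent systems, and for which the final residual norm is within the factor $\sqrt{1+r(n-r)}$ of the minimum for all right-hand sides. Theorem 3.6 shows that both conclusions hold for every nonzero singular matrix, provided that the signs of the equations may be changed along with their order.

## References

[1] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl., 34 (2013), pp. 1464–1499.

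[2] M. Benzi, J. C. Haws, and M. Tůma, *Preconditioning highly indefinite and nonsymmetric matrices*, SIAM J. Sci. Comput., 22 (2000), pp. 1333–1353.

[3] P. N. Brown and H. F. Walker, *GMRES on (nearly) singular systems*, SIAM J. Matrix Anal. Appl., 18 (1997), pp. 37–51.

[4] D. Calvetti, B. Lewis, and L. Reichel, *GMRES-type methods for inconsistent systems*, Linear Algebra Appl., 316 (2000), pp. 157–169.

[5] M.-D. Choi, Z. Huang, C.-K. Li, and N.-S. Sze, *Every invertible matrix is diagonally equivalent to a matrix with distinct eigenvalues*, Linear Algebra Appl., 436 (2012), pp. 3773–3776.

[6] J.-P. Corfmat and A. S. Morse, *Structurally controllable and structurally canonical systems*, IEEE Trans. Automat. Control, 21 (1976), pp. 129–131.

[7] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang, *Matrix approximation and projective clustering via volume sampling*, Theory Comput., 2 (2006), pp. 225–247.

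[8] W. Fulton and J. Harris, *Representation Theory: A First Course*, Springer, New York, 1991.

[9] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin, *A theory of pseudoskeleton approximations*, Linear Algebra Appl., 261 (1997), pp. 1–21.

[10] M. Gu and S. C. Eisenstat, *Efficient algorithms for computing a strong rank-revealing QR factorization*, SIAM J. Sci. Comput., 17 (1996), pp. 848–869.

[11] C. Hall, D. Puder, and W. F. Sawin, *Ramanujan coverings of graphs*, Adv. Math., 323 (2018), pp. 367–410.

[12] K. Hayami, J.-F. Yin, and T. Ito, *GMRES methods for least squares problems*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2400–2430.

[13] I. C. F. Ipsen and C. D. Meyer, *The idea behind Krylov methods*, Amer. Math. Monthly, 105 (1998), pp. 889–899.

[14] E. I. Khukhro and V. D. Mazurov, eds., *Unsolved Problems in Group Theory: The Kourovka Notebook*, arXiv:1401.0300.

[15] I. Kozyrev and A. Osinsky, *Subset selection for matrices by volume sampling*, arXiv:2610.08576, 2026.

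[16] K. Morikuni and M. Rozložník, *On GMRES for singular EP and GP systems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 1033–1048.

[17] C. Puglisi, *Modification of the Householder method based on the compact WY representation*, SIAM J. Sci. Statist. Comput., 13 (1992), pp. 723–726.

[18] L. Reichel and Q. Ye, *Breakdown-free GMRES for singular systems*, SIAM J. Matrix Anal. Appl., 26 (2005), pp. 1001–1014.

[19] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[20] D. B. Szyld, *The many proofs of an identity on the norm of oblique projections*, Numer. Algorithms, 42 (2006), pp. 309–323.
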